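# Exact Worst-Case Stationarity Floors for Projected Stochastic Gradient Ascent and the Two-Timescale Limit of Master–Slave Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Summaq et al. recently modeled hierarchical learning in multi-cell networks by a projected master–slave recursion with constant step sizes. Their bound on the time-averaged squared gradient mapping contains a term $6\nu^2$, where $\nu^2$ bounds the variance of the master's noise. We determine how far this bound can be lowered. For unbiased projected stochastic gradient ascent with step $\alpha$, the supremum of the floor over all $L$-smooth objectives and compact convex domains is exactly $\nu^2/(3-2\alpha L)$ when $\alpha L\le1$, and $\alpha L\nu^2/(2-\alpha L)$ when $1\le\alpha L<2$. We also obtain the exact value under bounded bias. The lower bounds hold with concave quadratics and i.i.d. Gaussian noise. We then find the exact floor of the coupled recursion for a fixed master update interval, in the limit where both step sizes and the master-to-slave step ratio vanish. When no gradient bound is prescribed, we also solve the limit of long update intervals. If master noise and slave bias are both present, long intervals are strictly worse.

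**Keywords:** hierarchical multi-agent learning; two-timescale stochastic approximation; projected stochastic gradient; gradient mapping; lower bounds

## 1. Introduction

Hierarchical learning divides a control problem between a slow master and fast slaves. Summaq et al. [1] use this design for integrated sensing and communication in multi-cell networks. They analyze an idealized version of their training loop, in which the slave takes a projected stochastic gradient step at every iteration and the master takes one every $K$ iterations. Both steps are noisy and biased.

Their Proposition 2 bounds the long-run mean square of the master's gradient mapping by

$$12L_g^2\bar V+12\epsilon_M^2+6\nu_M^2. \tag{1}$$

Here $\bar V$ bounds the slave's mean-square tracking error, $L_g$ is a Lipschitz constant, and $\epsilon_M$ and $\nu_M^2$ bound the master's bias and noise variance.

**Research gap and motivation.** The bound leaves three questions open. First, its noise term does not decrease with the step size, unlike in the unconstrained case, and no lower bound shows how much of this term is real. Second, it adds three error sources without describing how they interact. Third, the effect of the interval $K$ on the true floor is unknown.

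### 1.1. Related Work

Ghadimi, Lan and Zhang [2] established gradient-mapping bounds for nonconvex projected and proximal stochastic methods, also with noise coefficient 6. Reddi et al. [3] and Li and Li [4] compare the noisy step with a virtual exact step. Closing that comparison with Young's inequality gives a coefficient that tends to 1 as $\alpha L\to0$, the smallest we know from earlier work. Our Lemma 2 starts from the same comparison. Davis and Drusvyatskiy [5] measure stationarity at a fixed resolution of order $1/L$ and obtain a residual that vanishes with $\alpha$.

For unconstrained stochastic gradient methods, bias is analyzed in [6], and lower bounds appear in [7,8]. The unconstrained quadratic floor $\alpha L\nu^2/(2-\alpha L)$ is classical. The closest exact analysis we know is by Condat and Richtárik [9]. It concerns last-iterate bounds for proximal stochastic gradient descent, and its noise coefficient also changes form at $\alpha L=1$.

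Two-timescale convergence theory is developed in [10,11]. Our auxiliary Lemma 3 is a standard tracking argument of the kind used in [1,12]. Lemma 4 couples consecutive iterates, in the spirit of the off-by-one inequalities of [13].

### 1.2. Contributions

- We determine the exact worst-case floor of a single projected recursion for all $0<\alpha L<2$ and all bias and noise levels, when the gradient magnitude is unrestricted (Theorem 1). The noise coefficient tends to $1/3$ for small steps and is never below $1/3$.
- We strengthen (1) for the coupled recursion at finite step sizes (Corollary 1).
- We determine the exact floor of the coupled recursion in the two-timescale limit with short master cycles, including its dependence on the gradient bound. Without a prescribed gradient bound, we also solve the case of long cycles (Theorem 2).
- In that limit, for a noisy unbiased master and no prescribed gradient bound, we show that slave bias raises the floor of [1] at second order under short cycles and at first order under long cycles (Proposition 1).

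### 1.3. Organization of the Paper

Section 2 states the model. Section 3 introduces the candidate floors and the geometry of the examples. Section 4 contains the theorems and proofs. Section 5 discusses their consequences and limits, and Section 6 concludes.

## 2. System Model

### 2.1. Model and Indexing

Let $\Theta$ and $\Psi$ be compact convex subsets of Euclidean spaces, and let $J(\theta,\psi)$ be continuously differentiable. Put $g_M=\partial_\theta J$ and $g_S=\partial_\psi J$. The recursion of [1, Section 4.7] is

$$\begin{aligned}
\psi_{n+1}&=\Pi_\Psi\big[\psi_n+\beta\big(g_S(\theta_n,\psi_n)+b^S_n+M^S_{n+1}\big)\big],\\
\theta_{n+1}&=\Pi_\Theta\big[\theta_n+\alpha\,\mathbb I_{\{K\mid n\}}\big(g_M(\theta_n,\psi_n)+b^M_n+M^M_{n+1}\big)\big],
\end{aligned}\tag{2}$$

where $\Pi$ is Euclidean projection and the iterates are adapted to a filtration $(\mathcal F_n)$.

**Assumption 1** (from [1]).

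- **(A1)** For each $\theta\in\Theta$ there is $\psi^\star(\theta)\in\Psi$ with $g_S(\theta,\psi^\star(\theta))=0$.
- **(A2)** $J(\theta,\cdot)$ is $\mu$-strongly concave. The map $g_S$ is $L_S$-Lipschitz in $\psi$, with $L_S\ge\mu>0$, and $L_\theta$-Lipschitz in $\theta$.
- **(A3)** The map $g_M$ is jointly $L_g$-Lipschitz, and $\|g_M\|\le G_M$. The function $\bar J(\theta)=J(\theta,\psi^\star(\theta))$ has gradient $g_M(\theta,\psi^\star(\theta))$.
- **(A4)** The biases $b^S_n,b^M_n$ are $\mathcal F_n$-measurable, with norms at most $\epsilon_S,\epsilon_M$. Given $\mathcal F_n$, the noises have mean zero and second moments at most $\nu_S^2,\nu_M^2$.

By [1, Lemma 1], $\psi^\star$ is Lipschitz with constant $L_\psi=L_\theta/\mu$, and $\nabla\bar J$ is Lipschitz with constant $L_J=L_g(1+L_\psi)$.

Set $x_m=\theta_{mK}$ and $g_m=\nabla\bar J(x_m)$. The master then follows

$$x_{m+1}=\Pi_\Theta[x_m+\alpha(g_m+e_m)],\qquad e_m=d_m+b_m+\xi_m, \tag{3}$$

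where $d_m=g_M(x_m,\psi_{mK})-g_m$, $b_m=b^M_{mK}$ and $\xi_m=M^M_{mK+1}$. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Since projection is nonexpansive,

$$\|x_{m+1}-x_m\|_2\le\alpha D,\qquad D^2=(G_M+\epsilon_M)^2+\nu_M^2. \tag{4}$$

### 2.2. Problem Formulation

The gradient mapping at resolution $\eta>0$ and its *floor* are

$$\mathcal G_m=\frac{\Pi_\Theta[x_m+\eta g_m]-x_m}{\eta},\qquad
\mathsf S(\eta)=\limsup_{T\to\infty}\frac1T\sum_{m<T}\mathbb E\|\mathcal G_m\|^2 .$$

The bound (1) concerns $\mathsf S(\alpha)$ and requires $\alpha\le1/(2L_J)$. We seek the supremum of the floor in two settings.

**Single-level setting.** The iterates follow (3) with $d_m=0$ and $g_m=\nabla F(x_m)$. The function $F$ is continuously differentiable and satisfies

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\tfrac L2\|y-x\|^2\qquad(x,y\in\Theta). \tag{5}$$

Every $L$-smooth function satisfies (5). Given the past, $\xi_m$ has mean zero and second moment at most $\nu^2$. The bias $b_m$ is determined by the past and is square integrable. Its averages $\epsilon_T^2=T^{-1}\sum_{m<T}\mathbb E\|b_m\|^2$ satisfy $\limsup_T\epsilon_T\le\epsilon$.

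**Two-timescale setting.** Fix $\mu,L_g>0$, the four constants in (A4), a number $k>0$, and $\Gamma\in(0,\infty]$. Fix schedules $(\alpha_j,\beta_j,K_j)$ with

$$\alpha_j\to0,\qquad\beta_j\to0,\qquad\frac{\alpha_j}{K_j\beta_j}\to0. \tag{6}$$

A *problem* is a triple $(\Theta,\Psi,J)$ satisfying (A1)–(A3) for some finite $L_S$, $L_\theta$ and $G_M\le\Gamma$. A *run* consists of an initial point and disturbances satisfying (A4). Define

$$\mathsf W_k(\Gamma)=\sup_{\text{problems}}\ \limsup_{j\to\infty}\ \sup_{\text{runs}}\ \mathsf S(k\alpha_j),\qquad \delta=\frac{L_g\epsilon_S}{\mu}.$$

The criterion of [1] corresponds to $k=1$. The problem is fixed before the step sizes tend to zero.

## 3. Proposed Extremal Framework

### 3.1. Candidate Floors

For $0<h<2$, put

$$(a,c)=\begin{cases}(2-h,\ 1-h),&h\le1,\\ \big(1/h,\ (1-h)/h\big),&h\ge1.\end{cases}$$

Then $a>|c|$ and $a-c=1$. Let $\gamma_h(\epsilon,\nu)$ be the nonnegative root of

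$$a^2\gamma^2=(|c|\gamma+\epsilon)^2+\nu^2,\qquad\text{namely}\qquad
\gamma_h=\frac{|c|\epsilon+\sqrt{a^2\epsilon^2+(a^2-c^2)\nu^2}}{a^2-c^2}. \tag{7}$$

Next, let $\Lambda_k(\delta,\epsilon,\nu;\Gamma)$ be the maximum of $r^2=\sigma^2+t^2$ over $\sigma,t,\epsilon_1,\epsilon_2\ge0$ subject to $\epsilon_1^2+\epsilon_2^2\le\epsilon^2$ and

$$(k+1)r^2\le t(kt+\delta+\epsilon_2)+\sigma\sqrt{(k\sigma+\epsilon_1)^2+\nu^2},\qquad r^2\le\Gamma t. \tag{8}$$

When $\Gamma=\infty$, we omit the last constraint and write $\Lambda_k(\delta,\epsilon,\nu)$. The Cauchy–Schwarz and triangle inequalities show that every feasible point satisfies

$$(k+1)r\le\sqrt{(kt+\delta+\epsilon_2)^2+(k\sigma+\epsilon_1)^2+\nu^2}\le\sqrt{(kr+\delta+\epsilon)^2+\nu^2}. \tag{9}$$

The feasible set is therefore compact, and the maximum exists.

### 3.2. Projection onto Circular Cones

The upper bounds use the projection inequality

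$$\langle y-\Pi_\Theta y,\ \Pi_\Theta y-w\rangle\ge0\qquad(w\in\Theta). \tag{10}$$

In the main examples, the iterate travels around a cone. An exact step would take it to the apex, but the disturbances keep it at a nearly constant distance.

For $0<\phi<\pi/2$ and a unit vector $u\in\mathbb R^d$, define

$$C_\phi=\{(z,s)\in\mathbb R^d\times\mathbb R:\ s\ge\|z\|\tan\phi\},\qquad\omega(u)=(u\cos\phi,\ \sin\phi).$$

Let $B_R$ be the closed ball of radius $R$ about the origin. The following formula is standard; see [14].

**Lemma 1** (Cone projection). *If $z=\|z\|u$ and $s\le\|z\|\tan\phi$, then*

$$\Pi_{C_\phi\cap B_R}(z,s)=\min\{R,\ (\|z\|\cos\phi+s\sin\phi)_+\}\ \omega(u).$$

**Proof.** Write $(z,s)=\varrho\,\omega(u)+\lambda\,(u\sin\phi,-\cos\phi)$, where $\varrho=\|z\|\cos\phi+s\sin\phi$ and $\lambda\ge0$.

If $\varrho\ge0$, the second summand is an outward normal to $C_\phi$ along the ray through $\omega(u)$. Any excess $(\varrho-R)_+\omega(u)$ is an outward normal to $B_R$. This gives the formula.

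If $\varrho<0$, then $(z,s)$ has negative inner product with every generator $\omega(u')$, so its projection is $0$. □

## 4. Theoretical Analysis

### 4.1. Exact Floor of a Single Projected Recursion

In this subsection, $\eta=\alpha$ and $h=\alpha L$.

**Lemma 2** (One-step ascent). *Assume (5) and $0<h<2$. Let $x\in\Theta$, $g=\nabla F(x)$ and $\mathcal G=(\Pi_\Theta[x+\alpha g]-x)/\alpha$. For every vector $e$, the point $x^+=\Pi_\Theta[x+\alpha(g+e)]$ satisfies*

$$F(x^+)-F(x)\ge\frac{\alpha}{2a}\Big(a^2\|\mathcal G\|^2-\|c\,\mathcal G-e\|^2\Big). \tag{11}$$

**Proof.** Put $v=(x^+-x)/\alpha$. By (5), it suffices to bound $I=\langle g,v\rangle-\frac h2\|v\|^2$ from below. Inequality (10) gives

$$\langle g+e-v,\,v-\mathcal G\rangle\ge0,\qquad\langle g-\mathcal G,\,\mathcal G\rangle\ge0,\qquad\langle g+e-v,\,v\rangle\ge0.$$

Adding the first two inequalities and rearranging the third, we get

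$$\langle g,v\rangle\ge\|\mathcal G\|^2+\langle v-e,\,v-\mathcal G\rangle,\qquad\langle g,v\rangle\ge\langle v-e,\,v\rangle. \tag{12}$$

*Case $h\le1$.* Use the first bound in (12) and minimize over $v$:

$$I\ge\|\mathcal G\|^2+\langle e,\mathcal G\rangle+\frac a2\|v\|^2-\langle v,\mathcal G+e\rangle
\ge\|\mathcal G\|^2+\langle e,\mathcal G\rangle-\frac{\|\mathcal G+e\|^2}{2a}.$$

Since $c=a-1$, the last expression equals $(a^2\|\mathcal G\|^2-\|c\mathcal G-e\|^2)/(2a)$.

*Case $h\ge1$.* Put $y=v-\mathcal G$, so that $\|y\|\le\|e\|$ by nonexpansiveness. Combine the two bounds in (12) with weights $2-h$ and $h-1$. The terms in $\langle\mathcal G,y\rangle$ cancel from $I$, leaving

$$I\ge\Big(1-\frac h2\Big)\|\mathcal G\|^2-(h-1)\langle e,\mathcal G\rangle+\Big(1-\frac h2\Big)\|y\|^2-\langle e,y\rangle.$$

The function $s\mapsto(1-h/2)s^2-\|e\|s$ is nonincreasing on $[0,\|e\|]$. Hence the last two terms sum to at least $-\frac h2\|e\|^2$. Expanding (11) with $a=1/h$ and $c=(1-h)/h$ gives exactly the resulting bound. □

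**Theorem 1** (Exact single-level floor). *Let $\alpha,L>0$ with $h=\alpha L<2$, and let $\epsilon,\nu\ge0$. Over all dimensions, domains, objectives, initial points and disturbances in the single-level setting,*

$$\sup\mathsf S(\alpha)=\gamma_h(\epsilon,\nu)^2.$$

*In particular, for $\epsilon=0$,*

$$\sup\mathsf S(\alpha)=\begin{cases}\dfrac{\nu^2}{3-2h},&0<h\le1,\\[2mm]\dfrac{h\nu^2}{2-h},&1\le h<2.\end{cases}$$

*The supremum is unchanged if $F$ must be an $L$-smooth concave quadratic, $\|b_m\|\le\epsilon$, and the noise must be i.i.d. Gaussian. With state-dependent noise, dimension three suffices.*

**Proof.** *Step 1 (upper bound).* Let $Y_T^2=T^{-1}\sum_{m<T}\mathbb E\|\mathcal G_m\|^2$ and $\Delta=\max_\Theta F-\min_\Theta F$. The noise $\xi_m$ is orthogonal in expectation to $c\mathcal G_m-b_m$. Summing (11) and applying Minkowski's inequality gives

$$a^2Y_T^2\le(|c|Y_T+\epsilon_T)^2+\nu^2+\frac{2a\Delta}{\alpha T}.$$

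Thus $Y_T\le\gamma_h\big(\epsilon_T,\sqrt{\nu^2+2a\Delta/(\alpha T)}\big)$. Letting $T\to\infty$ proves the upper bound.

For the lower bound, we may assume $\gamma=\gamma_h(\epsilon,\nu)>0$.

*Step 2 (Gaussian noise is almost tangential).* Let $\zeta\sim\mathcal N(0,\nu^2I_d/d)$, let $u$ be a unit vector, and write $\zeta=\zeta_uu+\zeta_\perp$ with $\zeta_\perp\perp u$. For $A\ge0$, the triangle inequality in $\mathbb R^2$ gives

$$\Big|\,\|Au+\zeta\|-\sqrt{A^2+\nu^2}\,\Big|\le w,\qquad w^2=\zeta_u^2+(\|\zeta_\perp\|-\nu)^2.$$

For $\nu>0$,

$$\mathbb E(\|\zeta_\perp\|-\nu)^2\le\nu^{-2}\,\mathbb E(\|\zeta_\perp\|^2-\nu^2)^2=\nu^2(2d-1)/d^2.$$

Therefore $\|w\|_2\le\nu\sqrt{3/d}$, which also holds for $\nu=0$. Below, the $\zeta_m$ are independent copies of $\zeta$, and $w_m$ is the corresponding error.

*Step 3 (example for $h<1$).* For $0<\phi\le\pi/4$, take

$$\Theta=C_\phi\cap B_{2\alpha\gamma},\qquad F(z,s)=-\frac{c\gamma}{\sin\phi}\,s-\frac L2\|(z,s)\|^2.$$

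Suppose that $x_m=\alpha r_m\omega(u_m)$ with $0\le r_m\le2\gamma$, and start from $r_0=\gamma$. Choose $b_m=(\epsilon u_m,0)$ and $\xi_m=(\zeta_m,0)$. The point to be projected is

$$\alpha\Big((cr_m\cos\phi+\epsilon)u_m+\zeta_m,\ \ cr_m\sin\phi-\frac{c\gamma}{\sin\phi}\Big).$$

Its last coordinate is nonpositive, so Lemma 1 applies. The next iterate has the same form, and $r_{m+1}$ is the truncation to $[0,2\gamma]$ of

$$\cos\phi\,\big\|(cr_m\cos\phi+\epsilon)u_m+\zeta_m\big\|+cr_m\sin^2\phi-c\gamma.$$

The map $r\mapsto\sqrt{(cr+\epsilon)^2+\nu^2}-c\gamma$ is $c$-Lipschitz, and it fixes $\gamma$ by (7). Step 2 therefore gives

$$|r_{m+1}-\gamma|\le c\,|r_m-\gamma|+w_m+C\phi^2,$$

where $C$ depends only on $\gamma,\epsilon,\nu$. Since $1-c=h$,

$$\sup_m\|r_m-\gamma\|_2\le\frac{\nu\sqrt{3/d}+C\phi^2}{h}.$$

By Lemma 1, an exact step sends $x_m$ to $\alpha c(r_m-\gamma)_+\omega(u_m)$. Hence $\|\mathcal G_m\|=r_m-c(r_m-\gamma)_+$, which is within $|r_m-\gamma|$ of $\gamma$. It follows that $\mathsf S(\alpha)\to\gamma^2$ as $d\to\infty$ and $\phi\to0$.

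*Step 4 (example for $1\le h<2$).* Take $\Theta=B_{2\alpha\gamma/h}\subset\mathbb R^d$ and $F(x)=-\frac L2\|x\|^2$. Write $x_m=\alpha r_mu_m/h$ with $r_0=\gamma$, and choose $b_m=-\epsilon u_m$ and $\xi_m=-\zeta_m$.

The exact step $(1-h)x_m$ lies in $\Theta$, so $\|\mathcal G_m\|=r_m$. Moreover,

$$r_{m+1}=\min\big\{2\gamma,\ h\,\|(|c|r_m+\epsilon)u_m+\zeta_m\|\big\}.$$

The map $r\mapsto h\sqrt{(|c|r+\epsilon)^2+\nu^2}$ is $(h-1)$-Lipschitz and fixes $\gamma$. Thus $\sup_m\|r_m-\gamma\|_2\le h\nu\sqrt{3/d}/(2-h)$, which tends to zero as $d\to\infty$.

Finally, in Steps 3 and 4 one may take $d=2$ and $\zeta_m=\pm\nu u_m^\perp$, where $u_m^\perp$ is a unit vector orthogonal to $u_m$ and the signs are independent and fair. Then $w_m=0$, which proves the last assertion. □

### 4.2. Slave Tracking and a Bound at Finite Step Sizes

For $0<\beta\le\mu/L_S^2$, put $\mu_\beta=\mu-\beta L_S^2/2$ and

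$$\bar R=\frac1{\mu_\beta}\Big(\epsilon_S+\frac{L_\psi D\alpha}{K\beta}\Big)+\nu_S\sqrt{\frac{\beta}{2\mu_\beta}}.$$

**Lemma 3** (Tracking at master updates). *Under Assumption 1 and $\beta\le\mu/L_S^2$,*

$$\limsup_{m\to\infty}\|\psi_{mK}-\psi^\star(x_m)\|_2\le\bar R.$$

**Proof.** Put $R_n=\|\psi_n-\psi^\star(\theta_n)\|_2$ and $q=\sqrt{1-2\beta\mu_\beta}\in[0,1)$. By (A2), the map $\psi\mapsto\psi+\beta g_S(\theta,\psi)$ is $q$-Lipschitz, and it fixes $\psi^\star(\theta)$. Conditions (A4) and (4) give

$$R_{n+1}\le f(R_n)+\mathbb I_{\{K\mid n\}}\,\alpha L_\psi D,\qquad f(R)=\sqrt{(qR+\beta\epsilon_S)^2+\beta^2\nu_S^2}.$$

Let $A=\beta\epsilon_S/(1-q)$ and $B=\beta\nu_S/\sqrt{1-q^2}$. Then

$$f(A+B)^2=(A+qB)^2+(1-q^2)B^2\le(A+B)^2.$$

Since $f$ is nondecreasing and $q$-Lipschitz, the excess $X_m=(R_{mK}-A-B)_+$ satisfies

$$X_{m+1}\le q^KX_m+q^{K-1}\alpha L_\psi D.$$

The result follows from $1-q^K\ge K(1-q)q^{K-1}$ and $1-q\ge\beta\mu_\beta$. □

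**Corollary 1** (Improved master bound). *Under Assumption 1, if $\beta\le\mu/L_S^2$ and $0<\alpha L_g<2$, then for every $K\ge1$,*

$$\mathsf S(\alpha)\le\gamma_{\alpha L_g}\big(\epsilon_M+L_g\bar R,\ \nu_M\big)^2.$$

**Proof.** Since $\psi^\star(y)$ maximizes $J(y,\cdot)$, we have $\bar J(y)\ge J(y,\psi^\star(x))$. By (A3), $\bar J$ therefore satisfies (5) with $L=L_g$. Also, $\|d_m\|\le L_g\|\psi_{mK}-\psi^\star(x_m)\|$. Apply Lemma 3, and then Theorem 1 with bias $d_m+b_m$. □

### 4.3. Exact Floor in the Two-Timescale Limit

Corollary 1 treats the slave's error as an arbitrary bias. When $K\beta$ is small, however, that error changes little between master updates. The next inequality lets us use this fact, and it applies at every resolution $k\alpha$.

**Lemma 4** (Two-step ascent). *Under Assumption 1, let $\eta=k\alpha$ and $p_m=x_m+\eta\,\mathcal G_m$. Then*

$$\frac{\mathbb E[\bar J(p_{m+1})-\bar J(p_m)]}{\alpha}\ge(k+1)\,\mathbb E\|\mathcal G_{m+1}\|^2-\mathbb E\langle\mathcal G_{m+1},\,k\mathcal G_m-e_m\rangle-C\alpha, \tag{13}$$

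*where $C$ depends only on $k$, $L_J$, $G_M$ and $D$.*

**Proof.** Put $v_m=(x_{m+1}-x_m)/\alpha$. Apply (10) at the projection $p_{m+1}$ with $w=p_m$ and with $w=x_{m+1}$. Apply it also at the projection $x_{m+1}$ with $w=p_{m+1}$. This gives

$$\begin{aligned}
\langle g_{m+1},\,p_{m+1}-p_m\rangle&\ge\langle\mathcal G_{m+1},\,p_{m+1}-p_m\rangle,\\
\langle g_{m+1},\,\mathcal G_{m+1}\rangle&\ge\|\mathcal G_{m+1}\|^2,\\
\langle v_m,\,\mathcal G_{m+1}\rangle&\ge\langle g_m+e_m,\,\mathcal G_{m+1}\rangle.
\end{aligned}\tag{14}$$

Since $p_{m+1}-p_m=\alpha(v_m+k\mathcal G_{m+1}-k\mathcal G_m)$, these inequalities imply

$$\frac{\langle g_{m+1},\,p_{m+1}-p_m\rangle}{\alpha}\ge(k+1)\|\mathcal G_{m+1}\|^2-\langle\mathcal G_{m+1},\,k\mathcal G_m-e_m\rangle-\langle\mathcal G_{m+1},\,g_{m+1}-g_m\rangle.$$

We have $\|\mathcal G_m\|\le\|g_m\|\le G_M$ for all $m$, so the last inner product is at most $\alpha L_JG_M\|v_m\|$.

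Now expand $\bar J(p_{m+1})$ and $\bar J(p_m)$ around $x_{m+1}$. Their difference is $\langle g_{m+1},p_{m+1}-p_m\rangle$, with an error of at most

$$\tfrac12L_J\alpha^2\big[k^2G_M^2+(kG_M+\|v_m\|)^2\big].$$

Taking expectations and using (4) proves (13). □

**Theorem 2** (Exact two-timescale floor). *Consider the two-timescale setting, with schedules satisfying (6).*

*(a) If $K_j\beta_j\to0$, and in particular if $K_j$ is fixed, then for every $\Gamma\in(0,\infty]$,*

$$\mathsf W_k(\Gamma)=\Lambda_k(\delta,\epsilon_M,\nu_M;\Gamma).$$

*(b) If $K_j\beta_j\to\infty$, then*

$$\mathsf W_k(\infty)=\Lambda_k(0,\ \epsilon_M+\delta,\ \nu_M).$$

*In both cases, quadratic problems with $\Theta,\Psi\subset\mathbb R^3$ approach the supremum.*

**Proof.** *Step 1 (reduction to six vectors).* Fix a problem, and let $r^2=\limsup_j\sup_{\text{runs}}\mathsf S(k\alpha_j)$. Pass to a subsequence and choose runs whose floors tend to $r^2$.

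By (6), $L_g\bar R\to\delta$. Using Lemma 3, choose horizons $T_j\ge\alpha_j^{-2}$ such that the average of $\mathbb E\|\mathcal G_m\|^2$ over $m<T_j$ tends to $r^2$, and the average of $\mathbb E\|d_m\|^2$ is at most $\delta^2+o(1)$.

Form the Gram matrix of the sequences $(\mathcal G_m)$, $(\mathcal G_{m+1})$, $(g_m)$, $(d_m)$, $(b_m)$, $(\xi_m)$ for the inner product

$$\frac1{T_j}\sum_{m<T_j}\mathbb E\langle X_m,Y_m\rangle.$$

These matrices are bounded and positive semidefinite. A subsequence therefore converges to the Gram matrix of some vectors $\mathbf G,\mathbf G^+,\mathbf g,\mathbf d,\mathbf b,\boldsymbol\xi\in\mathbb R^6$. Shifting the index of a bounded sequence changes its average by $O(1/T_j)$. Hence

$$\|\mathbf G\|=\|\mathbf G^+\|=r,\quad\|\mathbf g\|\le G_M,\quad\|\mathbf d\|\le\delta,\quad\|\mathbf b\|\le\epsilon_M,\quad\|\boldsymbol\xi\|\le\nu_M.$$

By (A4), $\boldsymbol\xi$ is orthogonal to $\mathbf G,\mathbf g,\mathbf d,\mathbf b$. When (13) is averaged, its left side telescopes to $O(1/(\alpha_jT_j))\to0$. Together with the second line of (14), this gives

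$$(k+1)r^2\le\langle\mathbf G^+,\ k\mathbf G-\mathbf d-\mathbf b-\boldsymbol\xi\rangle,\qquad r^2\le\langle\mathbf g,\mathbf G\rangle. \tag{15}$$

*Step 2 (upper bounds).* By (15) and the Cauchy–Schwarz inequality,

$$(k+1)r^2\le r\sqrt{(kr+\delta+\epsilon_M)^2+\nu_M^2}.$$

Thus $(\sigma,t,\epsilon_1,\epsilon_2)=(r,0,\epsilon_M+\delta,0)$ is feasible for the maximum in (b). This proves the upper bound in (b).

Now suppose that $K_j\beta_j\to0$. The map $g_S$ is bounded, so $\|\psi_{(m+1)K}-\psi_{mK}\|_2=O(K\beta)$. By (4) and Lipschitz continuity,

$$\|d_{m+1}-d_m\|_2+\|g_{m+1}-g_m\|_2=O(\alpha+K\beta)\to0,$$

uniformly in $m$. An index shift then shows that $\mathbf G^+-\mathbf G$ is orthogonal to both $\mathbf d$ and $\mathbf g$.

Let $P$ be the orthogonal projection onto the span of $\mathbf d$ and $\mathbf g$. Then $P\mathbf G^+=P\mathbf G$ and $P\boldsymbol\xi=0$. Put

$$t=\|P\mathbf G\|,\quad\sigma=\|(I-P)\mathbf G\|=\|(I-P)\mathbf G^+\|,\quad\epsilon_2=\|P\mathbf b\|,\quad\epsilon_1=\|(I-P)\mathbf b\|.$$

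Split the first inner product in (15) between the range of $P$ and its orthogonal complement. The first part is at most $t(kt+\delta+\epsilon_2)$. Since $\boldsymbol\xi$ is orthogonal to $(I-P)(k\mathbf G-\mathbf b)$, the second part is at most $\sigma\sqrt{(k\sigma+\epsilon_1)^2+\nu_M^2}$. Also, $r^2\le\langle\mathbf g,P\mathbf G\rangle\le G_Mt$. Hence (8) holds, which proves the upper bound in (a).

*Step 3 (parameters of the examples).* Let $(\delta_0,\epsilon_0)=(\delta,\epsilon_M)$ in case (a), and $(\delta_0,\epsilon_0)=(0,\epsilon_M+\delta)$ in case (b). We may assume that the corresponding maximum $\Lambda$ is positive. Define

$$H(\lambda)=t\big(kt+\lambda(\delta_0+\epsilon_2)\big)+\sigma\sqrt{(k\sigma+\lambda\epsilon_1)^2+\lambda^2\nu_M^2}.$$

At a maximizer, $H$ is convex and $H(0)=kr^2<(k+1)r^2\le H(1)$. So $H(\lambda')>(k+1)r^2$ for every $\lambda'>1$. By homogeneity, dividing $(\sigma,t)$ by $\lambda'$ makes the constraints in (8) strict.

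After a small perturbation, we obtain a point with $\sigma,t>0$ at which (8) is strict and $r^2$ is as close to $\Lambda$ as desired. Fix this point. By continuity, there is $\lambda\in(0,1)$ with

$$H(\lambda)=(k+1)r^2. \tag{16}$$

Put $M=r^2/t$, so that $M<\Gamma$, and choose $\phi$ with $(\cos\phi,\sin\phi)=(\sigma,t)/r$.

*Step 4 (the master's orbit).* Let $\Theta=C_\phi\cap B_\varrho\subset\mathbb R^3$, where $\varrho>0$ is fixed in Step 5. Let $\mathbf n=(0,0,1)$, and take $j$ so large that $k\alpha r\le\varrho$.

Suppose that $x_m=k\alpha(\sigma u_m,t)$ for a unit vector $u_m\in\mathbb R^2$, and that the master's update direction is

$$-M\mathbf n+y_m+(\pm\lambda\nu_Mu_m^\perp,\,0),\qquad y_m=\lambda(\epsilon_1u_m,\ \delta_0+\epsilon_2). \tag{17}$$

The last summand is the noise, with an independent fair sign. The point to be projected is $\alpha(z,s)$, where

$$\|z\|=\sqrt{(k\sigma+\lambda\epsilon_1)^2+\lambda^2\nu_M^2},\qquad s=kt-M+\lambda(\delta_0+\epsilon_2).$$

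By (16), $\sigma\|z\|+ts=kr^2$. Since $\|z\|\ge k\sigma$, it follows that

$$s\le kt\le\|z\|\tan\phi,\qquad\text{and hence}\qquad\lambda\delta_0\le M. \tag{18}$$

Lemma 1 now gives $x_{m+1}=k\alpha(\sigma u_{m+1},t)$ with $u_{m+1}=z/\|z\|$. A run started on this circle therefore stays on it.

The same lemma gives $\Pi_\Theta[x_m-k\alpha M\mathbf n]=0$, because $\sigma^2+t(t-M)=0$. Consequently, if $\nabla\bar J(x_m)=-M\mathbf n+O(\alpha)$, then

$$\|\mathcal G_m\|=r+O(\alpha). \tag{19}$$

*Step 5 (realization by a master and a slave).* If $\delta=0$, take $\varrho=1$, $\Psi=B_1$ and $J=-M\theta_3-\frac\mu2\|\psi\|^2$. The run with $\psi_n\equiv0$ and $b_m=y_m$ realizes (17).

Suppose that $\delta>0$. Take

$$J(\theta,\psi)=-M\theta_3+L_g\langle\theta,\psi\rangle-\frac\mu2\|\psi\|^2.$$

Then $g_M=-M\mathbf n+L_g\psi$, $\psi^\star(\theta)=L_g\theta/\mu$ and $\nabla\bar J(\theta)=-M\mathbf n+L_g^2\theta/\mu$. Split $y_m=L_g\hat\psi_m+b_m$, where

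$$L_g\hat\psi_m=\lambda\delta\,\mathbf n\ \ \text{in case (a)},\qquad L_g\hat\psi_m=\frac{\delta}{\epsilon_M+\delta}\,y_m\ \ \text{in case (b)}.$$

In both cases, $\|b_m\|\le\epsilon_M$ and $\mu\|\hat\psi_m\|\le\lambda\epsilon_S$.

Let $\Psi$ be the closed neighborhood, of radius $L_g\varrho/\mu$, of the convex hull of $0$ and all possible targets $\hat\psi_m$. Then (A1)–(A3) hold. In case (a), (18) gives $\|g_M\|\le M+L_g^2\varrho/\mu$, and we choose $\varrho$ so that this is at most $\Gamma$. In case (b), take $\varrho=1$. The problem does not depend on $j$.

It remains to make $\psi_{mK}=\hat\psi_m$ using admissible slave biases. Start from $\psi_0=\hat\psi_0$ and use no slave noise. The choice $b_n^S=-g_S(\theta_n,\psi_n)$ holds the slave at a target. Its norm is at most $\lambda\epsilon_S+L_gk\alpha r$, which is below $\epsilon_S$ for large $j$. This settles case (a), where the target is constant.

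In case (b), hold the slave at index $mK$. During the next $K-1$ steps, $x_{m+1}$ and $\hat\psi_{m+1}$ are already known. Put $Q=(1-\beta\mu)^{K-1}$ and use the constant bias

$$b^S=\mu\,\frac{\hat\psi_{m+1}-Q\hat\psi_m}{1-Q}-L_gx_{m+1}.$$

For $\beta\mu<1$, the slave moves along the segment from $\hat\psi_m$ to $\hat\psi_{m+1}$ and arrives at index $(m+1)K$. Since $Q\to0$,

$$\|b^S\|\le\lambda\epsilon_S\frac{1+Q}{1-Q}+L_gk\alpha r\le\epsilon_S$$

for large $j$.

Thus (17) is realized in every case, and (19) gives $\mathsf S(k\alpha_j)\to r^2$. Letting $r^2\to\Lambda$ completes the proof. □

### 4.4. Closed Forms and the Effect of the Update Interval

**Proposition 1** (Comparison of the two schedules). *Let $\Gamma=\infty$ and $k>0$.*

*(i) For all $\epsilon,\nu\ge0$,*

$$\Lambda_k(0,\epsilon,\nu)=\left(\frac{k\epsilon+\sqrt{(k+1)^2\epsilon^2+(2k+1)\nu^2}}{2k+1}\right)^2.$$

*(ii) If $\delta,\nu>0$, then $\Lambda_k(\delta,\epsilon,\nu)<\Lambda_k(0,\epsilon+\delta,\nu)$.*

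*(iii) We have $\Lambda_1(\delta,0,\nu)\le\frac13\nu^2+\frac43\delta^2$. For fixed $\nu>0$, as $\delta\to0$,*

$$\Lambda_1(\delta,0,\nu)=\frac{\nu^2}3+\frac43\delta^2+O(\delta^4),\qquad\Lambda_1(0,\delta,\nu)=\frac{\nu^2}3+\frac{2\sqrt3}9\nu\delta+O(\delta^2).$$

**Proof.** For (i), solve (9) with $\delta=0$. Equality is attained at $t=\epsilon_2=0$ and $\epsilon_1=\epsilon$.

For (ii), equality of the two maxima would force equality throughout (9) at a point with $r>0$. Since $\delta>0$, the triangle inequality is tight only if $(\sigma,t)$ is parallel to $(0,\delta)$, that is, only if $\sigma=0$. The Cauchy–Schwarz inequality is then strict, because $\nu>0$.

For (iii), constraint (8) reads

$$2\sigma^2+t^2\le t\delta+\sigma\sqrt{\sigma^2+\nu^2}.$$

The bounds $t\delta\le t^2/4+\delta^2$ and $\sigma\sqrt{\sigma^2+\nu^2}\le\sigma^2+(\sigma^2+\nu^2)/4$ give $3r^2\le\nu^2+4\delta^2$.

Conversely, take $t=2\delta$. The constraint becomes $3\sigma^4-(\nu^2-8\delta^2)\sigma^2+4\delta^4\le0$. For small $\delta$, it admits $\sigma^2=(\nu^2-8\delta^2)/3+O(\delta^4)$. This proves the first expansion, and the second follows from (i). □

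## 5. Results and Discussion

### 5.1. Comparison with the Original Bound

The examples of Theorem 1 satisfy Assumption 1 with $L_g=L_J=L$ once a decoupled, exact slave is added. In that case $\bar V=0$. Table 1 compares (1) with the exact values.

**Table 1.** Floors for a decoupled, exact slave.

| $\alpha L_g$ | Noise only, bound (1) | Noise only, exact | Bias only, bound (1) | Bias only, exact |
|---|---|---|---|---|
| $\to0$ | $6\nu_M^2$ | $\nu_M^2/3$ | $12\epsilon_M^2$ | $\epsilon_M^2$ |
| $1/2$ | $6\nu_M^2$ | $\nu_M^2/2$ | $12\epsilon_M^2$ | $\epsilon_M^2$ |
| $1$ | not covered | $\nu_M^2$ | not covered | $\epsilon_M^2$ |
| $3/2$ | not covered | $3\nu_M^2$ | not covered | $9\epsilon_M^2$ |

Over the step sizes allowed in [1], the noise-only bound can thus be reduced by a factor between 12 and 18, and no further.

For the coupled recursion with fixed $K$, the bound (1) tends under (6) to $180\delta^2+12\epsilon_M^2+6\nu_M^2$. When $\epsilon_M=0$, Theorem 2 and Proposition 1 replace it by $\frac43\delta^2+\frac13\nu_M^2$. In a bound of this form that is independent of $G_M$, the coefficient $1/3$ is optimal, and $4/3$ is the smallest coefficient compatible with it.

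### 5.2. Interpretation

Long master cycles give the slave more time to converge, but they also let its bias follow the master's latest fluctuation. Under short cycles, the slave's error is nearly constant from one master update to the next. This accounts for the different orders in Proposition 1(iii).

The floor does not imply that the iterates are far from a stationary point. In the cone examples, they stay within $O(\alpha)$ of one. Without biases, Theorem 2 gives $\mathsf W_k(\infty)=\nu_M^2/(2k+1)$. This formula connects the constant residual at resolution $\alpha$ in [1,2] with the vanishing residual at coarser resolution in [5].

### 5.3. Limitations and Future Research Directions

The results concern the recursion (2) under Assumption 1. The examples are quadratic objectives, and we make no claim about the neural implementation in [1]. The examples for Theorem 1 with $\alpha L<1$ use increasingly large gradients, and those for Theorem 2 use state-dependent noise.

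We have not determined the exact coupled floor when $\alpha/(K\beta)$ stays bounded away from zero, when $K\beta$ has a finite positive limit, or when long cycles are combined with a prescribed gradient bound. Corollary 1 gives an upper bound for $k=1$ in these cases.

## 6. Conclusions

The step-independent noise term in [1] is unavoidable for its stationarity criterion. For a single unbiased projected recursion with $\alpha L\le1$ and unrestricted gradient magnitude, its exact coefficient is $1/(3-2\alpha L)$. For the master–slave recursion with a fixed update interval, the exact two-timescale floor is the explicit maximum defined by (8). Circular cones provide the matching examples in both settings.
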